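# Unknown Interference and the Quarter Rate: Minimax Bounds for the Average Partial Effect over Every Bounded Control Class in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal inference with machine learning usually assumes that the control functions are learned at the rate $n^{-1/4}$. With independent observations, this assumption can often be dropped. We show that unknown interference makes it essentially necessary. Suppose the treatment and outcome vectors are each Gaussian, with means in a common known class, and that a researcher who knew those means could estimate the average partial effect at the root-$n$ rate. For every bounded class, the minimax error is of the order of $n^{-1/2}$ plus the mean squared error of learning the class, up to a logarithmic change in sample size. For convex classes, linear spillovers alone force this error, up to a factor $\log^6 n$. With two different classes, a small product of learning errors is not sufficient for root-$n$ estimation. We extend the upper bound to non-Gaussian, heteroskedastic treatments under boundedness and weak dependence, when the treatment variances and unit-level effects can also be learned. The estimator does not model the interference.

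**Key Words:** average partial effect, interference, machine learning, minimax rates, double robustness

## 1 Introduction

Researchers who control for covariates by machine learning are told that their inference is valid if the learner's error shrinks faster than $n^{-1/4}$ (Chernozhukov et al., 2018). Ratkovic (2020) carries this requirement into studies where units interfere in unknown ways, and imposes it on every nuisance function. His aim is inference on the average partial effect under assumptions as weak as possible, so it is natural to ask whether the requirement is needed. With independent observations it often is not. Higher-order corrections beat it for smooth controls (Robins et al., 2008), and a fast treatment model can offset a slow outcome model.

We make two contributions. First, we show that unknown interference defeats both remedies. We work in a model with Gaussian margins, where both control functions lie in one known bounded class. Whatever the class, no estimator can have error much below the mean squared error of learning it. For star-shaped classes, root-$n$ estimation is possible if that error is $O(n^{-1/2})$, and only if it is $O(n^{-1/2}\log n)$. Existing general lower bounds concern the hardest class with a given learning rate, while ours holds for each class separately. We also find the worst-case rate over pairs of convex classes, and it is not the usual product.

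Second, we show that the rate is sufficient without learning the interference. Under boundedness and weak dependence, it is enough to learn four functions: the two means, the treatment variance and the unit-level effect.

Sections 2 and 3 give the setting and earlier work. Section 4 states the results and Section 5 illustrates them. Proofs are in the appendices.

## 2 Preliminaries

We observe treatments $t=(t_i)$ and outcomes $y=(y_i)$ on $n\ge2$ units, and condition throughout on the covariates of all units. A function of the covariates is then a vector in $\mathbb R^n$, and a *control class* is a nonempty bounded set $K\subset\mathbb R^n$. Write
$$g=Et,\qquad m=Ey,\qquad v=t-g,\qquad e=y-m,\qquad s_i=\operatorname{Var}(t_i).$$
The norm $\|\cdot\|$ is Euclidean, also for tensors, and $\|\cdot\|_{op}$ is the operator norm. The letter $Z$ denotes a standard normal vector. Constants $c,C>0$ are absolute unless we say otherwise.

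### 2.1 The Average Partial Effect

Following Ratkovic (2020), the target is
$$\theta=\frac1n\sum_i\theta_i,\qquad \theta_i=\frac{\operatorname{Cov}(y_i,t_i)}{s_i}.$$
For a model $\mathcal M$, the minimax error is $\mathcal E(\mathcal M)=\inf_{\hat\theta}\sup_{\mathcal M}E|\hat\theta-\theta|$.

### 2.2 A Causal View

**Assumption 1 (Causal Assumptions).** The $t_i$ are independent with $0<s_i<\infty$. The potential outcome function $y(\cdot)$ is independent of $t$, and $y=y(t)$.

Each outcome may depend on every treatment. Under Assumption 1, $\theta$ is an average direct effect (Appendix A).

### 2.3 Learning Rates

The *learning risk* of $K$ at effective sample size $N$ is
$$R_N(K)=\inf_{\hat f}\sup_{f\in K}\frac1nE\big\|\hat f\big(f+\sqrt{n/N}\,Z\big)-f\big\|^2 .$$
Thus $R_n(K)$ is the minimax mean squared error in ordinary regression, and the quarter rate means $R_n(K)=O(n^{-1/2})$.

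The risk is nonincreasing in $N$. If $K$ is star-shaped, for example convex, then shrinking it toward its center gives
$$R_{aN}(K)\ge R_N(K)/a\qquad(a\ge1).\tag{1}$$

### 2.4 Two Models of Interference

**Assumption 2 (Gaussian Margins).**

1. $t\sim N(g,I)$ and $y\sim N(m,\Omega)$, with $g,m\in K$ and $\Omega\preceq2I$.
2. $\operatorname{Var}(n^{-1}\langle v,e\rangle)\le3/n$.

Let $\mathcal P(K)$ be the set of joint laws satisfying Assumption 2. The pair $(t,y)$ need not be jointly Gaussian. Part 2 says that an oracle who knows $g$ and $m$ estimates $\theta$ at the root-$n$ rate. Any slower rate is therefore a cost of not knowing the controls.

The *linear spillover model* $\mathcal L(K)$ is
$$t=g+v,\qquad y=m+Bv+\xi,\qquad g,m\in K,\quad\|B\|_{op}\le1,\tag{2}$$
where $v$ and $\xi$ are independent standard normal vectors. Here $\theta=\operatorname{tr}(B)/n$, and the off-diagonal entries of $B$ are spillovers. Proximity weights are covered when their absolute row and column sums are at most one.

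In this model $\operatorname{Var}\langle v,e\rangle=n+\operatorname{tr}BB^\top+\operatorname{tr}B^2\le3n$, so $\mathcal L(K)\subset\mathcal P(K)$. We write $\mathcal L(K_g,K_m)$ when $g$ and $m$ have separate classes.

## 3 Critiques of the Rate Condition and Existing Work

### 3.1 The Structure Critique

The quarter rate ignores what is known about the class. With independent data, smooth classes permit root-$n$ inference at slower learning rates (Robins et al., 2008; McClean et al., 2024). So do regressions with many controls (Cattaneo, Jansson and Newey, 2018).

Lower bounds that support the quarter rate either withhold such structure from the researcher (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025) or take the worst class with given error budgets (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). These are the results closest to ours. They assume independent observations, and they leave open whether a particular class allows a faster rate.

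### 3.2 The Product Critique

Double machine learning needs only the product of two learning errors to be small. For correctly specified classes, the sharp bound of Gu (2026) and Hu and Simchi-Levi (2026) depends only on the less complex class. Requiring the quarter rate of each function therefore looks excessive.

### 3.3 The Interference Critique

When the assignment mechanism is known, direct effects can be estimated under limited but unknown interference (Sävje, Aronow and Hudgens, 2021). Kandiros, Harshaw and Sävje (2026) give minimax bounds for experiments on a known network. For observational data with dependent units, Emmenegger et al. (2025) and Balkus, Laith and Hejazi (2026) study sufficient conditions for machine learning methods.

That shared background and social influence can imitate each other is well known (Manski, 1993; Shalizi and Thomas, 2011; Papadogeorgou and Samanta, 2023). We measure how large an effect this imitation can hide, for an arbitrary control class.

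## 4 The Main Results

### 4.1 An Overview of the Theory

The mechanism is visible in a Gaussian example. Let $B\succeq0$, draw $U\sim N(0,B)$, and use (2) with
$$g=U/\lambda,\qquad m=\mp\lambda U,\qquad\text{spillover matrix }\pm B.\tag{3}$$
After averaging over $U$, the confounding cancels the causal covariance. The data then have the same law under both signs, although $\theta=\pm\operatorname{tr}(B)/n$.

A general class may support nothing close to a Gaussian law. We replace it in three steps.

1. We choose a prior on $K$ by maximizing entropy minus twice the information in a noisy observation. This prior is spread out, and it satisfies information contraction and Poincaré inequalities with absolute constants.
2. We run a short reversible chain on this prior. Reading the chain forward and backward gives two explanations of the same data, with different direct effects.
3. For convex classes, we average $O(\log n)$ draws from the prior. Changing the weights then acts on the data like adding Gaussian noise, which gives a substitute for (3).

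Several tools are borrowed. Local packings and least squares on nets go back to Le Cam (1973) and Birgé (1983); see Neykov (2023) for convex classes and Liang, Rakhlin and Sridharan (2015) for offset inequalities. Anantharam et al. (2013) relate contraction and maximal correlation to convexity properties of entropy differences. The forward and backward reading is in the spirit of Lyons and Zheng (1988). The third step combines moment matching (Lepski, Nemirovski and Spokoiny, 1999) with Stein kernels (Courtade, Fathi and Pananjady, 2019; Fathi, 2021).

### 4.2 The Rate for Every Class

**Theorem 1 (Arbitrary Classes).** For every $n\ge2$ and every control class $K$,
$$c\big\{n^{-1/2}+R_{Cn\log n}(K)\big\}\ \le\ \mathcal E(\mathcal P(K))\ \le\ C\big\{n^{-1/2}+R_{cn}(K)\big\}.$$
The same bounds hold for the smallest worst-case expected length of an interval with 95% coverage on $\mathcal P(K)$. If $K$ is star-shaped, then
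$$c\big\{n^{-1/2}+R_n(K)/\log n\big\}\ \le\ \mathcal E(\mathcal P(K))\ \le\ C\big\{n^{-1/2}+R_n(K)\big\}.$$
*Proof: See Appendix C.1.*

For star-shaped classes with learning risk $n^{-2a+o(1)}$, the minimax error is thus $n^{-\min(1/2,\,2a)+o(1)}$. No other feature of the class affects the exponent.

The laws that produce the learning term have $\Omega=I$. Taken separately, $t$ and $y$ then follow ordinary regressions with independent errors, so neither margin reveals the interference.

For convex classes, linear spillovers are enough to produce the obstruction, even when they are weak.

**Theorem 2 (Linear Spillovers).** Let $K$ be a convex control class and $0<\Gamma\le1$. There is a matrix $B\succeq0$ with $\|B\|_{op}\le\Gamma$ and
$$\frac{c\,R_{n/\Gamma}(K)}{\log^6n}-\frac1n\ \le\ \frac{\operatorname{tr}B}{n}\ \le\ R_{n/\Gamma}(K).$$
There are also two priors on $K\times K$ such that model (2), under one prior with $+B$ and the other with $-B$, gives laws within total variation $1/(10n)$. In particular,
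$$\mathcal E(\mathcal L(K))\ge c\big\{n^{-1/2}+R_n(K)/\log^6n\big\}.$$
*Proof: See Appendix C.2.*

The learning term remains even if the researcher is told the whole spillover matrix up to its sign.

### 4.3 Two Learning Rates

**Theorem 3 (Failure of the Product Rule).** Let $0<r_1\le r_2\le1$. Consider all pairs of convex classes in the centered ball of radius $\sqrt n$ with $R_n(K_g)\le r_1$ and $R_n(K_m)\le r_2$. The supremum of $\mathcal E(\mathcal L(K_g,K_m))$ over these pairs is within absolute constants of
$$n^{-1/2}+\min(r_2,\sqrt{r_1}).$$
The same holds with the two classes exchanged. *Proof: See Appendix C.3.*

Learning rates alone therefore guarantee root-$n$ estimation in just two cases. Either both functions attain the quarter rate, or one attains the parametric rate.

### 4.4 General Treatments

We now drop normality and allow unknown treatment variances. Let $W_i=(t_i,y_i,t_i^2,t_iy_i)$.

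**Assumption 3 (Boundedness and Weak Dependence).** For known $M,\kappa\ge1$:

1. $|g_i|,|m_i|,|\theta_i|\le M$ and $1/M\le s_i\le M$ for all $i$.
2. $\log E\exp\langle u,W-EW\rangle\le\kappa\|u\|^2$ whenever $\|u\|_\infty\le1/\kappa$.

Part 2 holds, for example, for bounded variables whose unknown dependency graph has bounded degree. To see this, color the graph and apply the inequalities of Hölder and Hoeffding.

Write $\eta=(\eta_1,\dots,\eta_4)=(g,m,s,(\theta_i))$. Take classes $K_1,\dots,K_4$ for these vectors that obey the bounds in part 1. We use the standard score (Hirshberg and Wager, 2021; Hines, Diaz-Ordaz and Vansteelandt, 2021):
$$\Psi(g,m,s,b)=\frac1n\sum_i\Big[b_i+\frac{(t_i-g_i)\{y_i-m_i-b_i(t_i-g_i)\}}{s_i}\Big].$$
The oracle estimate is $\Psi(\eta)$. Our estimate is $\hat\theta=\Psi(\hat\eta)$, where $\hat\eta$ fits the mean of $W$ by least squares over finite nets of the four classes. It uses the full sample, with no splitting.

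**Theorem 4 (The Feasible Estimate).** Under Assumption 3, $\Psi(\eta)$ is unbiased for $\theta$ with variance at most $C/n$, and
$$E|\hat\theta-\Psi(\eta)|\le\frac Cn+C\sum_{j=1}^4\Big\{R_{cn}(K_j)+\frac{\operatorname{dist}(\eta_j,K_j)^2}{n}\Big\}.$$
The constants depend only on $M$ and $\kappa$. For binary treatments one may set $s_i=g_i(1-g_i)$ and omit $j=3$, provided this is at least $1/M$ throughout $K_1$. *Proof: See Appendix C.4.*

If the sum is $o(n^{-1/2})$, any limit law of the oracle on the root-$n$ scale carries over to $\hat\theta$. The learning term is also necessary for binary data.

**Corollary 1 (Binary Data).** Let $K\subset[\rho,1-\rho]^n$ be convex, with $0<\rho<1/2$. Let $\mathcal B(K)$ consist of the laws with binary treatments and outcomes such that:

- Assumptions 1 and 3 hold, with $M=2/\rho$ and $\kappa$ a large absolute constant;
- $g,m\in K$ and $n^{-1}\sum_i\theta_i^2\le R_n(K)$.

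Then, with constants depending only on $\rho$,
$$\frac{c\,R_n(K)}{\log^7n}-\frac1n\ \le\ \mathcal E(\mathcal B(K))\ \le\ C\big\{n^{-1/2}+R_n(K)\big\}.$$
*Proof: See Appendix C.5.*

### 4.5 Scope Conditions and Discussion of Assumptions

The class restricts the reduced-form mean $Ey$, which includes expected spillovers. Unit-level effects may be heterogeneous, and the lower bounds use this.

Our oracle knows the controls but not the interference, so we make no efficiency claim relative to an oracle that knows both. The interval in Theorem 1 is conservative, and we do not claim that conventional standard errors are valid. Searching a net may take exponential time.

We do not know which logarithmic factors are necessary. Theorem 3 concerns the worst pair of classes, and the rate for each particular pair of distinct classes remains open.

## 5 An Illustration

Suppose the units come in matched pairs, and let $K$ be the vectors in $[-1,1]^n$ that are constant within pairs. The risk $R_n(K)$ is bounded away from zero, since each value is seen only twice. If units are independent,
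$$\frac1n\sum_{\text{pairs }(i,j)}(t_i-t_j)(y_i-y_j)$$
is unbiased and root-$n$ consistent, so the controls never have to be learned. In $\mathcal P(K)$, Theorem 1 shows that every estimator has worst-case error at least $c/\log n$.

Next take any $p$ linearly independent control variables, and let $K$ be the ball of radius $\sqrt n$ in their span. Then $R_n(K)$ is of order $p/n$. Root-$n$ estimation in $\mathcal P(K)$ is possible if $p=O(\sqrt n)$ and only if $p=O(\sqrt n\log n)$, whatever the design matrix.

Finally, suppose the two control functions are learned with root mean squared errors $n^{-0.45}$ and $n^{-0.2}$. Their product is $n^{-0.65}$, which meets the usual condition. By Theorem 3, the best attainable error under linear spillovers can be of order $n^{-0.45}$.

## 6 Conclusion

With independent observations, the quarter rate is a sufficient condition that careful estimation can often weaken. In our Gaussian model with unknown interference and a common control class, it is also necessary, up to logarithms, for every class. This supports the decision of Ratkovic (2020) to require the rate of each control function. Under boundedness and weak dependence, no corresponding rate is needed for the interference itself.

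## A Causal Identification

Let $\bar y_i(a)=E\,y_i(a,t_{-i})$, and let $t_i'$ be an independent copy of $t_i$. Assumption 1 gives $E(y_i\mid t_i)=\bar y_i(t_i)$. Hence
$$\theta_i=\frac{E[\{\bar y_i(t_i)-\bar y_i(t_i')\}(t_i-t_i')]}{E(t_i-t_i')^2}.$$
This is a weighted average of slopes in the unit's own treatment. For a binary treatment it equals $\bar y_i(1)-\bar y_i(0)$.

Conversely, any law with independent nondegenerate treatments is generated by a model satisfying Assumption 1. It suffices to represent the conditional law of $y$ given $t$ as a function of $t$ and an independent uniform variable. All laws used below are therefore causal models.

## B Lemmas

### B.1 Formal Statement of Results

Call a finite set a *$(\delta,\sigma)$-packing* if its pairwise distances lie in $[\delta,4\delta]$ and its log-cardinality is at least $16\delta^2/\sigma^2$. Let $k(\sigma)$ be the supremum of $\delta^2$ over such packings in $K$, or zero if there are none. Let $r(\sigma)=nR_{n/\sigma^2}(K)$. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information.

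**Lemma 1 (The Prior).** Every $(\delta,\sigma)$-packing supports a law $\nu$ with the following properties. Let $F\sim\nu$ have mean $\mu$ and covariance $\Sigma$, and let $X=F+\sigma Z$.

(a) $I(U;X)\le\frac12I(U;F)$ for every finite-valued $U$ that is independent of $X$ given $F$.

(b) $\operatorname{Var}h(X)\le2\sigma^2E\|\nabla h(X)\|^2$ for all $C^1$ functions $h$, and $\Sigma\preceq\sigma^2I$.

(c) $\operatorname{tr}\Sigma\ge\delta^2/40$.

(d) $E\|F-E(F\mid X)\|^2\ge\frac12\operatorname{tr}\Sigma$.

**Lemma 2 (The Net).** Let $\delta^2=k(\sigma)+\sigma^2$, and let $\mathcal N_\sigma$ be a maximal $\delta$-separated subset of $K$. For all $x\in\mathbb R^n$,
$$\sum_{f\in\mathcal N_\sigma}\exp(-68\|f-x\|^2/\sigma^2)\le\exp(17\delta^2/\sigma^2).$$

**Lemma 3 (Least Squares under Dependence).** Let $W=\lambda+\zeta$, with $E\zeta=0$, satisfy part 2 of Assumption 3. Let $\hat\ell$ minimize $\|W-\ell\|$ over a finite set $\mathcal A$. Let $u(\cdot)$ be a nonrandom map and $A\ge1$ a constant such that, on $\mathcal A$,
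$$\|u(\ell)\|\le A\|\ell-\lambda\|,\qquad\|u(\ell)\|_\infty\le A,\qquad\|\ell-\lambda\|_\infty\le A.$$
Put $\beta=1/(8\kappa A^2)$, and suppose $\sum_\ell e^{-\beta\|\ell-\lambda\|^2/8}\le e^D$ with $D\ge0$. Then
$$E\|\hat\ell-\lambda\|^2+E|\langle u(\hat\ell),\zeta\rangle|\le3\min_\ell\|\ell-\lambda\|^2+6(D+1)/\beta.$$
The sup-norm conditions can be dropped if the exponential moment bound holds for all $u$.

**Lemma 4 (Two Priors).** Suppose two priors give mixture laws within total variation $\varepsilon$. Suppose that, outside events whose prior probabilities sum to at most $p$, both draw laws from $\mathcal M$, the first with $\theta\le a$ and the second with $\theta\ge a+\Delta$. Then $\mathcal E(\mathcal M)\ge\Delta(1-\varepsilon-p)/4$. Every 95% interval has worst-case expected length at least $\Delta(0.9-\varepsilon-p)$.

For the last two lemmas, let $J=\lceil20+3\log n\rceil$ and $\tau_0=(2J^2)^{-3}$.

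**Lemma 5 (The Weights).** There are $C^1$ functions $a_1,\dots,a_J:[-\tau_0,\tau_0]\to[0,1/(2J)]$ with $\sum_j\int|a_j'|\le1/4$ and
$$\sum_ja_j(\tau)^q=\sum_ja_j(0)^q+\tau\,1\{q=2\}\qquad(1\le q\le J).$$

**Lemma 6 (Exchanging Signal for Noise).** Let $F_1,\dots,F_J$ be independent draws from the prior of Lemma 1. With independent Gaussian noise, define
$$S_\tau=\sum_ja_j(\tau)(F_j-\mu)+N\big(0,\tfrac{\sigma^2}3I-\tau\Sigma\big).$$
The laws of $S_{\tau_0}$ and $S_{-\tau_0}$ are within total variation $1/(100n)$.

### B.2 Proof of Lemma 1

By scaling, take $\sigma=1$. Call the packing $\mathcal V$. Let $\nu$ maximize the continuous function
$$\Phi(\nu)=H(F)-2I(F;X)$$
over all laws on $\mathcal V$.

(a) Maximality gives $\Phi(\nu)\ge E\,\Phi(\operatorname{Law}(F\mid U))$. This rearranges to
$$I(U;F)\ge2\{I(F;X)-I(F;X\mid U)\}=2I(U;X).$$

(b) Let $E\phi(F)=0$, and perturb $\nu$ to $(1+z\phi)\nu$. The density of $X$ is multiplied by $1+zE(\phi(F)\mid X)$. The second derivative of $\Phi$ at $z=0$ is therefore $-\operatorname{Var}\phi(F)+2\operatorname{Var}E(\phi(F)\mid X)$. It is nonpositive, so
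$$\operatorname{Var}E(\phi(F)\mid X)\le\tfrac12\operatorname{Var}\phi(F).\tag{4}$$
Conditional expectation given $F$ is the adjoint operator and has the same norm on centered functions. Combining this with the Gaussian Poincaré inequality,
$$\operatorname{Var}h(X)=E\operatorname{Var}(h(X)\mid F)+\operatorname{Var}E(h(X)\mid F)\le E\|\nabla h(X)\|^2+\tfrac12\operatorname{Var}h(X).$$
This proves the first claim. Linear $h$ gives $I+\Sigma\preceq2I$.

(c) Let $F'$ be an independent copy of $F$. For any law on $\mathcal V$,
$$I(F;X)\le\tfrac12\operatorname{tr}\Sigma=\tfrac14E\|F-F'\|^2\le4\delta^2.$$
Comparing $\nu$ with the uniform law gives $H(F)\ge\log|\mathcal V|-8\delta^2\ge\frac12\log|\mathcal V|$.

Let $q=1-\max_f\nu(f)$. Then $H(F)\le h_2(q)+q\log|\mathcal V|$, where $h_2$ is the binary entropy in nats. Since $|\mathcal V|\ge2$ and $h_2(1/20)<0.45\log2$, we must have $q\ge1/20$. Hence $\operatorname{tr}\Sigma\ge\frac12\delta^2P(F\ne F')\ge\delta^2/40$.

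(d) Apply (4) to each coordinate of $F$. ∎

### B.3 Proof of Lemma 2

Put $D=\delta^2/\sigma^2\ge1$. Let $n_j$ be the largest number of net points in a closed ball of radius $2^j\delta$. Because $\delta^2>k(\sigma)$, we have $n_0\le e^{16D}$.

For $j\ge1$, take a maximal $2^{j-1}\delta$-separated subset of the net points in such a ball. Its distances lie in $[2^{j-1}\delta,4\cdot2^{j-1}\delta]$, so it has at most $\exp(16\cdot4^{j-1}D)$ points. Thus $n_j\le n_{j-1}\exp(16\cdot4^{j-1}D)$, and so $n_j\le\exp(16\cdot4^jD)$.

Summing over dyadic shells around $x$ gives the bound $e^{16D}+\sum_{j\ge1}e^{-4^jD}\le e^{17D}$. ∎

### B.4 Proof of Lemma 3

For each $\ell$ and either sign,
$$E\exp\beta\big\{\pm\langle u(\ell),\zeta\rangle-\tfrac14\|\ell-\lambda\|^2\big\}\le e^{-\beta\|\ell-\lambda\|^2/8}.$$
Sum over $\ell$ and both signs, and apply Jensen's inequality. This gives
$$E|\langle u(\hat\ell),\zeta\rangle|\le\tfrac14E\|\hat\ell-\lambda\|^2+(D+1)/\beta.\tag{5}$$
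Comparing $\hat\ell$ with the point of $\mathcal A$ nearest to $\lambda$ gives
$$E\|\hat\ell-\lambda\|^2\le\min_\ell\|\ell-\lambda\|^2+2E\langle\hat\ell-\lambda,\zeta\rangle.$$
Using (5) with the map $\ell\mapsto\ell-\lambda$ yields $E\|\hat\ell-\lambda\|^2\le2\min_\ell\|\ell-\lambda\|^2+4(D+1)/\beta$. Substituting into (5) finishes the proof. ∎

### B.5 Proof of Lemma 4

Consider the test $\hat\theta\ge a+\Delta/2$. Its two error probabilities sum to at least $1-\varepsilon$. By Markov's inequality they sum to at most $p+4\sup_{\mathcal M}E|\hat\theta-\theta|/\Delta$.

For intervals, work under the first prior. With probability at least $0.9-\varepsilon-p$, the law lies in $\mathcal M$ and the interval meets both $(-\infty,a]$ and $[a+\Delta,\infty)$. ∎

### B.6 Proof of Lemma 5

Let $P$ be the Chebyshev polynomial of degree $J$ on $[0,1]$, with sup norm one. For $|z|\le(2J^2)^{-2}$, let $Q_z$ be the polynomial part of the Laurent series $P(x)e^{-z/x^2}$.

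By Taylor's theorem, the polynomial part of $P(x)/x^{2l}$ is bounded on $[0,1]$ by $\sup|P^{(2l)}|/(2l)!$. Markov's polynomial inequality gives $\sup|P^{(2l)}|\le(2J^2)^{2l}$. Hence
$$\sup_{[0,1]}|Q_z-P|\le\sum_{l\ge1}\frac1{l!\,(2l)!}<1.$$
So $Q_z$ alternates in sign at the $J+1$ extrema of $P$. It has $J$ simple roots $x_j(z)\in(0,1)$, each smooth in $z$.

Divide both $Q_z$ and $Pe^{-z/x^2}$ by their common leading term. The resulting series in $1/x$ agree through order $J$. Taking logarithms shows that $\sum_jx_j(z)^q$ is constant for $q\le J$, except that the sum for $q=2$ increases by $2z$.

For each $x$ that is not a root of $P$, the map $z\mapsto Q_z(x)$ is a nonzero polynomial of degree at most $J/2$. The roots together therefore pass through $x$ at most $J/2$ times. Integrating over $x$ gives $\sum_j\int|x_j'|\le J/2$.

Set $a_j(\tau)=x_j(2J^2\tau)/(2J)$. ∎

### B.7 Proof of Lemma 6

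Take $\sigma=1$ and $\mu=0$. Let $X_1,\dots,X_J$ be independent copies of $X$. In law,
$$S_\tau=Y_\tau+Z/2,\qquad Y_\tau=\sum_ja_jX_j+N(0,C_\tau),\qquad C_\tau=\Big(\tfrac1{12}-\sum_ja_j^2\Big)I-\tau\Sigma .$$
Here $C_\tau\succ0$ because $\sum_ja_j^2\le1/80$ and $\Sigma\preceq I$. Also $C_\tau'=-(I+\Sigma)=-\operatorname{Cov}X$.

Fix a measurable $\phi$ with $|\phi|\le1$, and put $\psi(x)=E\phi(x+Z/2)$. Bessel's inequality for the Hermite expansion gives
$$\|\nabla^q\psi(x)\|\le2^q\sqrt{q!}\qquad\text{for all }x\text{ and }q.\tag{6}$$

*Stein kernels.* Let $T_1(x)=x$. Suppose $T_q$ is a tensor field of order $q$ with $ET_q(X)=0$. For any $C^1$ field $h$ with bounded gradient, Lemma 1(b) gives
$$|E\langle T_q(X),h(X)\rangle|\le\sqrt2\,\|T_q\|_{L^2}\|\nabla h\|_{L^2}.$$
By the Riesz theorem there is a field $\tilde T$ of order $q+1$ with $E\langle T_q,h\rangle=E\langle\tilde T,\nabla h\rangle$ and $\|\tilde T\|_{L^2}\le\sqrt2\|T_q\|_{L^2}$.

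Set $\gamma_{q+1}=E\tilde T(X)$ and $T_{q+1}=\tilde T-\gamma_{q+1}$. Linear $h$ shows that $\gamma_2=\operatorname{Cov}X$. Since $E\|X\|^2\le2n$, we have $\|T_J\|_{L^2}^2\le2^Jn$.

*Interpolation.* Apply these identities to $X_j$, holding the other variables fixed:
$$E\langle X_j,\nabla\psi(Y_\tau)\rangle=\sum_{q=2}^Ja_j^{q-1}\langle\gamma_q,E\nabla^q\psi(Y_\tau)\rangle+a_j^{J-1}E\langle T_J(X_j),\nabla^J\psi(Y_\tau)\rangle.$$
On the other hand,
$$\frac d{d\tau}E\psi(Y_\tau)=\sum_ja_j'E\langle X_j,\nabla\psi(Y_\tau)\rangle-\tfrac12\langle\gamma_2,E\nabla^2\psi(Y_\tau)\rangle.$$
By Lemma 5, $\sum_ja_j'a_j^{q-1}$ equals $1/2$ for $q=2$ and zero for $3\le q\le J$. Only the remainder terms survive. Integrating in $\tau$ and using (6),
$$|E\phi(S_{\tau_0})-E\phi(S_{-\tau_0})|\le\tfrac14(2J)^{1-J}\sqrt{2^Jn}\;2^J\sqrt{J!}\le\tfrac J2\sqrt n\,(2/J)^{J/2}.$$
Since $J\ge20$ and $n^{3/2}\le e^{J/2}$, this is at most $n^{-1}(J/2)(e/10)^{J/2}<1/(100n)$. ∎

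## C Proofs of the Theorems

We first record two consequences of the lemmas. The first is
$$k(\sigma)\le80\,r(\sigma),\qquad r(\sigma/100)\le C\{k(\sigma)+\sigma^2\}.\tag{7}$$
The left inequality follows from Lemma 1(c,d), because minimax risk dominates Bayes risk. For the right one, rescale to $\sigma=100$. Then apply Lemmas 2 and 3 to least squares on $\mathcal N_{100}$ with unit Gaussian noise, taking $\kappa=2$ and $A=1$.

The second is the parametric bound. Fix $g$ and $m$, and take $B=\pm I/(4\sqrt n)$ in (2). The two laws have Kullback–Leibler divergence $1/8$, so their total variation is at most $1/4$. Lemma 4 gives the lower bound $cn^{-1/2}$ in Theorems 1–3.

### C.1 Proof of Theorem 1

**Upper bound.** Let $\hat g$ and $\hat m$ be the points of $\mathcal N_{100}$ nearest to $t$ and $y$. Put $\hat\theta=n^{-1}\langle t-\hat g,y-\hat m\rangle$. Then
$$n\hat\theta-\langle v,e\rangle=\langle\hat g-g,\hat m-m\rangle-\langle\hat m-m,v\rangle-\langle\hat g-g,e\rangle.$$
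By the Cauchy–Schwarz inequality, $\zeta=(v,e)$ satisfies the exponential moment bound for all $u$ with $\kappa=2$, whatever the joint law.

Apply Lemma 3 on the product net, with $u(\ell)=(\ell_2-m,\ell_1-g)$ and $A=1$. Lemma 2 controls $D$, since $68/100^2\le\beta/8$. With (7),
$$E|n\hat\theta-\langle v,e\rangle|\le C\{k(100)+1\}\le C\{nR_{cn}(K)+1\}.$$
Part 2 of Assumption 2 completes the bound. Markov's inequality turns it into an interval.

**Lower bound.** Let $L=\lceil C_0\log n\rceil$ for a large absolute constant $C_0$, and set $\sigma^2=1/L$. By (7), it suffices to prove a lower bound of $ck(\sigma)/n$. The parametric bound does this when $k(\sigma)<160\sqrt{3n}$.

Otherwise, apply Lemma 1 to a packing with $\delta^2\ge k(\sigma)/2$. Then
$$\operatorname{tr}\Sigma\ge k(\sigma)/80\ge2\sqrt{3n}.$$
Translate so that $\mu=0$.

*Step 1: two readings of the data.* Draw $F_0\sim\nu$. For $l=1,\dots,L$, let $X_l=F_{l-1}+\sigma Z_l$, and draw $F_l$ from the posterior under $\nu$ given $X_l$. Define $\tilde Z_l$ by $X_l=F_l+\sigma\tilde Z_l$.

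Let $\varphi$ be the $N(0,\sigma^2I)$ density and $p_X$ the density of $X$. The path has density
$$\prod_{l=0}^L\nu(F_l)\prod_{l=1}^L\frac{\varphi(X_l-F_{l-1})\,\varphi(X_l-F_l)}{p_X(X_l)},$$
which is invariant under time reversal. Hence the $\tilde Z_l$ are independent standard normal vectors, independent of $F_L$. Telescoping gives
$$t:=F_0+\sigma\sum_lZ_l=F_L+\sigma\sum_l\tilde Z_l .$$

Run a second chain $(F_l')$ from the same $F_0$, conditionally independently, and define $y$ from it in the same way. Given $F_0$, the vectors $t$ and $y$ are independent $N(F_0,I)$. This is the first prior. It is supported on $\mathcal P(K)$ and has $\theta=0$.

For the second reading, put $\omega=(F_L,F_L')$, $v=t-F_L$ and $e=y-F_L'$.

*Step 2: the second reading has Gaussian margins.* A volume bound gives $H(F_0)\le n\log9\le3n$. Every $F_l$ has law $\nu$, so Lemma 1(a) gives
$$I(F_0;F_l)\le I(F_0;X_l)\le\tfrac12I(F_0;F_{l-1}).$$
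Thus $I(F_0;F_L)\le\varepsilon^2:=3n2^{-L}$, and likewise for $F_L'$.

The vector $v$ is standard normal and independent of $F_L$. The chains are independent given $F_0$. Therefore
$$I(v;\omega)=I(v;F_L'\mid F_L)\le I(F_0;F_L')\le\varepsilon^2.$$
By Pinsker's inequality and a maximal coupling conditional on $\omega$, there is a vector $v^*$ that is exactly standard normal given $\omega$, with $P(v^*\ne v)\le\varepsilon$. Construct $e^*$ in the same way.

Let $P_\omega$ be the conditional law of $(F_L+v^*,F_L'+e^*)$ given $\omega$. It satisfies part 1 of Assumption 2 with $\Omega=I$. The mixture of the $P_\omega$ is within total variation $2\varepsilon$ of the law of $(t,y)$.

*Step 3: its effect and oracle variance.* Write $Z=t-F_0$ and $Z'=y-F_0$. Then
$$\begin{aligned}\langle v,e\rangle-\operatorname{tr}\Sigma={}&\langle Z,Z'\rangle+\langle Z,F_0-F_L'\rangle+\langle F_0-F_L,Z'\rangle+(\|F_0\|^2-\operatorname{tr}\Sigma)\\&-\langle F_0,F_L\rangle-\langle F_0,F_L'\rangle+\langle F_L,F_L'\rangle.\end{aligned}$$
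We bound the second moment of each term.

- The first term has second moment $n$.
- The vector $Z$ is independent of $(F_0,F_L')$, so the second term has second moment at most $4\operatorname{tr}\Sigma\le4n\sigma^2$. The third term is symmetric.
- We have $\|F\|^2+n\sigma^2=E(\|X\|^2\mid F)$. By Lemma 1(b), the fourth term has second moment at most $\operatorname{Var}\|X\|^2\le8\sigma^2E\|X\|^2\le16n\sigma^4$.
- Each of the last three pairs is within total variation $\varepsilon$ of independence. Each inner product is bounded by $16\delta^2\le640n$, by Lemma 1(b,c). Each second moment is therefore at most $\operatorname{tr}\Sigma^2+Cn^2\varepsilon\le n\sigma^4+Cn^2\varepsilon$.

The vectors $v,e,v^*,e^*$ are all marginally standard normal. By Hölder's inequality, replacing $(v,e)$ with $(v^*,e^*)$ changes the inner product by at most $Cn\varepsilon^{1/4}$ in $L^2$.

Let $Q=\langle v^*,e^*\rangle-\operatorname{tr}\Sigma$. For $C_0$ large enough, $2\varepsilon\le0.1$ and
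$$\|Q\|_{L^2}\le\sqrt n\,(1+C\sigma)+Cn\varepsilon^{1/4}\le\sqrt{3n/2}.$$
With probability at least $1/2$, then, $E(Q^2\mid\omega)\le3n$. For such $\omega$, the law $P_\omega$ lies in $\mathcal P(K)$, and
$$n\theta\ge\operatorname{tr}\Sigma-\sqrt{3n}\ge\tfrac12\operatorname{tr}\Sigma.$$
Lemma 4 with $p=1/2$ proves the lower bounds. The star-shaped case follows from (1). ∎

### C.2 Proof of Theorem 2

Put $\sigma^2=\Gamma$. By (1) and (7), $r(\sigma)\le C\{k(\sigma)+1\}$. If $k(\sigma)=0$, take $B=0$ and equal priors.

Otherwise, apply Lemma 1 with $\delta^2\ge k(\sigma)/2$, and set $B=\tau_0\Sigma$. Then $\Sigma\preceq\Gamma I$ and $k(\sigma)/80\le\operatorname{tr}\Sigma\le2r(\sigma)$. These give the stated bounds on $B$.

For $\tau=\pm\tau_0$, draw independently $S$ with the law of $S_\tau$, and $S',S''$ with the law of $S_{-\tau}$. Draw independent centered Gaussian vectors $N_0,N_1,N_2$ with covariances $\Gamma I/3$, $(1-\Gamma)I$ and $(1-\Gamma)I+B^2$. Set
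$$t=\mu+S+S'+N_0+N_1,\qquad y=\mu+S+S''-N_0+N_2.$$
By Lemma 6, the two values of $\tau$ give laws within total variation $3/(100n)$.

Now condition on the $3J$ draws from $\nu$. The mean of $t$ is $\mu$ plus a combination of $2J$ vectors $F_j-\mu$, with nonnegative weights summing to at most one. It lies in $K$ by convexity, and so does the mean of $y$. The conditional law is jointly Gaussian, with
$$\operatorname{Cov}(t)=I,\qquad\operatorname{Cov}(y)=I+B^2,\qquad\operatorname{Cov}(y,t)=-\tau\Sigma=\mp B.$$
This is model (2) with spillover matrix $\mp B$. The last claim follows from Lemma 4 with $\Gamma=1$ and the parametric bound. ∎

### C.3 Proof of Theorem 3

**Upper bound.** The estimator of C.1, with separate nets, has error at most $C(n^{-1/2}+r_2)$ by (1).

Alternatively, use $n^{-1}\langle t-\hat g,y\rangle$. It differs from $n^{-1}\langle v,e\rangle$ by at most
$$n^{-1}\{|\langle v,m\rangle|+\|\hat g-g\|\,\|y\|\}.$$
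We have $E\|y\|^2\le3n$. Lemma 3, applied to $t$ alone, gives $E\|\hat g-g\|^2\le C(nr_1+1)$. The error is thus at most $C(n^{-1/2}+\sqrt{r_1})$. When the classes are exchanged, use $n^{-1}\langle t,y-\hat m\rangle$.

**Lower bound.** Let $d=\lfloor n\min(r_2,\sqrt{r_1})\rfloor$. If $d=0$, the parametric bound suffices. Otherwise let $\Pi$ be an orthogonal projection of rank $d$. Let $K_g$ and $K_m$ be the centered balls of radii $\sqrt{nr_1}$ and $\sqrt n$ in its range. The zero estimator shows $R_n(K_g)\le r_1$, and projection shows $R_n(K_m)\le r_2$.

Use (3) with $B=\Pi/16$ and $\lambda^2=d/(nr_1)$. Under either sign, $t$ and $y$ are independent centered Gaussian vectors, with covariances $I+B/\lambda^2$ and $I+B^2+\lambda^2B$. Moreover,
$$E\|g\|^2=nr_1/16,\qquad E\|m\|^2=d^2/(16nr_1)\le n/16.$$
Each prior therefore leaves $K_g\times K_m$ with probability at most $1/8$. Lemma 4 gives the bound $cd/n$. To exchange the classes, replace $\lambda$ by $1/\lambda$. ∎

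### C.4 Estimation Details and Proof of Theorem 4

For one unit, define
$$\Lambda(g,m,s,b)=(g,\ m,\ s+g^2,\ bs+gm),\qquad h(\ell)=\frac{\ell_4-\ell_1\ell_2}{\ell_3-\ell_1^2}.$$
Applied unit by unit, $\Lambda(\eta)=EW=:\lambda$ and $h(\lambda_i)=\theta_i$.

Consider the image under $\Lambda$ of the box in Assumption 3. Its convex hull is a compact subset of the open convex set $\{\ell_3>\ell_1^2\}$. On this hull, $h$ and $\Lambda^{-1}$ have bounded first and second derivatives. In particular, $\Lambda$ is bi-Lipschitz on the box.

Let $\hat\eta$ minimize $\|W-\Lambda(\cdot)\|$ over the product of the four nets $\mathcal N_\sigma$, where $\sigma$ is chosen below. Put $\hat\ell=\Lambda(\hat\eta)$. Direct differentiation shows that, for any candidate $f$ with $\ell=\Lambda(f)$,
$$\Psi(f)=\frac1n\sum_i\{h(\ell_i)+\langle\nabla h(\ell_i),W_i-\ell_i\rangle\}.$$

Write $\zeta=W-\lambda$. Then $\Psi(\eta)-\theta=n^{-1}\sum_i\langle\nabla h(\lambda_i),\zeta_i\rangle$. This has mean zero. Its variance is at most $C/n$, because Assumption 3 implies $\operatorname{Cov}\zeta\preceq2\kappa I$.

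By Taylor's theorem,
$$n|\hat\theta-\Psi(\eta)|\le C\|\hat\ell-\lambda\|^2+|\langle u(\hat\ell),\zeta\rangle|,\qquad u(\ell)_i=\nabla h(\ell_i)-\nabla h(\lambda_i).$$
Lemma 3 applies with $A$ depending only on $M$. Choose $\sigma=\sigma(M,\kappa)$ so large that
$$\beta\|\Lambda(f)-\lambda\|^2/8\ge68\sum_j\|f_j-\eta_j\|^2/\sigma^2$$
throughout the box. Lemma 2 then allows $D=17\sum_j\delta_j^2/\sigma^2$, where $\delta_j$ is the mesh of the $j$th net. Also,
$$\min_\ell\|\ell-\lambda\|^2\le C\sum_j\{\delta_j^2+\operatorname{dist}(\eta_j,K_j)^2\}.$$
By (7), $\delta_j^2\le80\,nR_{n/\sigma^2}(K_j)+\sigma^2$, which proves the bound.

For binary treatments, the same proof applies to the bi-Lipschitz map $(g,m,b)\mapsto\Lambda(g,m,g(1-g),b)$. ∎

### C.5 Proof of Corollary 1

The upper bound is Theorem 4 with $K_4=\{0\}$, together with (1).

For the lower bound, start from the two priors of Theorem 2 with $\Gamma=1$. Fix $f\in K$, and put $T=4\sqrt{\log4n}$ and $\alpha=\rho/T$. Let $[\cdot]$ denote clipping to $[-T,T]$. Define
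$$p_i=f_i+\alpha(g_i-f_i+[v_i]),\qquad q_i=f_i+\alpha(m_i-f_i+[e_i]).$$
These lie in $[0,1]$. Given them, draw independent Bernoulli variables $t_i'$ and $y_i'$ with means $p_i$ and $q_i$.

*The mixtures remain close.* Clipping occurs with probability at most $(4n)^{-3}$. Without clipping, $(p,q)$ is a fixed function of $(t,y)$. The two binary mixtures are therefore within total variation $1/10$.

*The means lie in $K$.* Given $(g,m)$, the $t_i'$ are independent. The mean vectors of $t'$ and $y'$ are $f+\alpha(g-f)$ and $f+\alpha(m-f)$, which lie in $K$ by convexity.

*The effects are separated.* By Gaussian interpolation, $\operatorname{Cov}([v_i],[e_i])$ equals $\pm B_{ii}$ times an average of probabilities that neither coordinate is clipped. That average lies in $[1/2,1]$. Also $\operatorname{Var}t_i'\in[\rho/2,1/4]$. The new unit-level effects $\theta_i'$ therefore have the sign attached to $B$, and
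$$2\alpha^2B_{ii}\le|\theta_i'|\le B_{ii}.$$
In particular, $\sum_i(\theta_i')^2\le\operatorname{tr}B\le nR_n(K)$.

*The dependence is weak.* Given $(v,\xi)$, the units are independent and bounded, so Hoeffding's lemma applies to $\langle u,W\rangle$. Its conditional mean is $\sum_i\langle u_i,(p_i,q_i,p_i,p_iq_i)\rangle$, a $C\|u\|$-Lipschitz function of $(v,\xi)$. Gaussian concentration then gives part 2 of Assumption 3 with an absolute $\kappa$.

All these laws lie in $\mathcal B(K)$. Lemma 4 gives $\mathcal E(\mathcal B(K))\ge c\alpha^2\operatorname{tr}(B)/n$, and Theorem 2 completes the proof. ∎
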